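\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb}
\usepackage[colorlinks=true,citecolor=magenta,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dif}{\mathrm d}

\begin{document}

\title[The memory of kinetic Dyson Brownian motion]{Kinetic Dyson Brownian motion with three or more eigenvalues has infinite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Lambda$ be the spectrum of a kinetic Brownian motion $H$ in the real, complex or quaternionic self-adjoint $d\times d$ matrices. For $d\geq3$, every initial law and all times $0<s\leq t<u$, we prove that any finite number of conditional moments of $\Tr H_u^3$ given $\Lambda|_{[0,t]}$ have a joint density, even conditionally on $(\Lambda,\dot\Lambda)|_{[s,t]}$. In particular, no initial law makes $(\Lambda,\dot\Lambda)$ Markovian or gives it a finite memory. For $d\geq2$, we prove that the law of $\Lambda$ on any time interval determines the law of $(H_0,\dot H_0)$ modulo unitary conjugation and, in the complex case, transposition. This identifies the smallest Markovian extension of $\Lambda$ that is valid for all starting points.
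\end{abstract}

\maketitle

\section{Introduction}

By a theorem of Dyson \cite{Dyson}, the present eigenvalues of a Brownian Hermitian matrix are all one needs to predict the future ones. In this paper we ask how much has to be remembered when the matrix has inertia.

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, let $\mathcal H_d$ be the Euclidean space of self-adjoint $d\times d$ matrices over $\mathbb F$, and let $\mathbb S$ be its unit sphere. A kinetic Brownian motion $(H,\dot H)$ consists of a Brownian motion $\dot H$ on $\mathbb S$ and a primitive $H$ of it. We write $\Lambda_t\in\mathbb R^d$ for the ordered eigenvalues of $H_t$, and $\mathcal F_t$ for the $\sigma$-algebra generated by $\Lambda|_{[0,t]}$. At positive times the eigenvalues are distinct and of class $\mathcal C^1$, so the process $Y:=(\Lambda,\dot\Lambda)$ is well defined and adapted to $(\mathcal F_t)$.

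Perruchaud \cite[Theorem 1]{Per} proved, for $\mathbb F=\mathbb C$, that $Y$ is Markovian exactly when $d=2$. For $d\geq3$ he exhibits starting points with the same value of $Y$ and different drifts, so that no transition function can serve all starting points. Several possibilities survive this argument. A function of a Markov process may be Markovian for special initial laws only, as in the theory of Rogers and Pitman \cite{RP}; here $H_0=0$ with $\dot H_0$ uniform would be a natural candidate. Failing that, it might be enough to remember the recent past of $Y$, or finitely many statistics of its whole past. Our main result rules out all of these.

\begin{theorem}
\label{thm:memory}
Let $d\geq3$, and let $(H,\dot H)$ be a kinetic Brownian motion in $\mathcal H_d$ with an arbitrary initial law. Fix $0<s\leq t<u$, and set
\[ m_j:=\mathbb E\big[(\Tr H_u^3)^j\,\big|\,\mathcal F_t\big],\qquad j\geq1. \]
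Then for every $p\geq1$, the conditional law of $(m_1,\ldots,m_p)$ given $Y|_{[s,t]}$ almost surely has a density with respect to the Lebesgue measure of $\mathbb R^p$.
\end{theorem}

The variable $\Tr H_u^3$ is the sum of the cubes of the eigenvalues, so this is a statement about $\Lambda$ alone. It is bounded by $(|\Lambda_t|+u-t)^3$ in absolute value, so no integrability assumption is needed.

\begin{corollary}
\label{cor:memory}
In the setting of Theorem \ref{thm:memory}, the following hold.
\begin{enumerate}
\item The variable $\Lambda_u$ is not conditionally independent of $\mathcal F_t$ given $Y|_{[s,t]}$.
\item Let $S$ be a random variable in $\mathbb R^q$, and $\Psi$ a measurable map which is locally Lipschitz in its second argument. Then the equality $(m_1,\ldots,m_{q+1})=\Psi(Y|_{[s,t]},S)$ has probability zero.
\end{enumerate}
\end{corollary}

Taking $s=t$, we see that for $d\geq3$ the Markov property, even in its time-inhomogeneous form, fails at every positive time and for every initial law. Some regularity is unavoidable in the second point, since the whole past can be encoded measurably in one real number.

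One can of course restore the Markov property by adding variables that are not $\mathcal F_t$-measurable, and our second result says which ones are needed. Let $G$ be the compact group of isometries of $\mathcal H_d$ generated by the unitary conjugations over $\mathbb F$ and, if $\mathbb F=\mathbb C$, by the transposition. It acts simultaneously on $H$ and $\dot H$, and preserves both the dynamics and the spectrum. The image of $(H,\dot H)$ in the orbit space $\mathcal X:=(\mathcal H_d\times\mathbb S)/G$ is therefore a Markov process which determines $\Lambda$.

\begin{theorem}
\label{thm:observability}
Let $d\geq2$ and $0\leq t_0<t_1$. Two initial laws for the kinetic Brownian motion in $\mathcal H_d$ give the same law to $\Lambda|_{[t_0,t_1]}$ if and only if they have the same image in $\mathcal X$.
\end{theorem}

\begin{corollary}
\label{cor:minimal}
Let $d\geq2$, and let $F$ be a map defined on the starting points $(H_0,\dot H_0)$ such that $H_0$ has simple spectrum. Suppose that the law of $\Lambda$ depends on such a point only through $F$. Then $F$ takes different values at points of different $G$-orbits. If $\mathbb F=\mathbb C$ and $F$ is continuous with values in a manifold, then this manifold has dimension at least $d^2$.
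\end{corollary}

The corollary applies whenever $F(H,\dot H)$ determines $\Lambda$ and is Markovian with the same transition function for all starting points. In this sense the orbit process is the smallest Markovian extension of $\Lambda$, and the diffusion $(\Lambda,A)$ proposed in \cite[Section 2.3]{Per} has no redundancy besides its symmetries. In the complex case $\mathcal X$ has dimension $d^2$ while $Y$ has $2d$ coordinates, and the dichotomy of \cite{Per} becomes the equation $d^2=2d$.

Section \ref{sec:outline} deduces these results from six lemmas, which are proved in Section \ref{sec:proofs}. Both theorems rest on one Lie algebra computation, Lemma \ref{lem:algebra}.

For kinetic Brownian motion in general we refer to Li \cite{Li} and Angst, Bailleul and Tardif \cite{ABT}. We know of no work on the Markov property of its eigenvalues other than \cite{Per}. Failures of the Markov property for other eigenvalue processes were found by Fukushima, Tanida and Yano \cite{FTY} and by Adler, Nordenstam and van Moerbeke \cite{ANvM}. Our methods come from nonlinear filtering. The Lie algebra is a version of the estimation algebra of Brockett and Clark \cite{BC}, which Hazewinkel, Marcus and Sussmann \cite{HMS} used to exclude finite dimensional filters for the cubic sensor. The idea of excluding them by showing, through Malliavin calculus, that conditional statistics have densities is due to Ocone \cite{Ocone}, also for the cubic sensor. The anticipating terms that arise are handled pathwise, in the spirit of \cite{MP,FS,GH}. Theorem \ref{thm:observability} is an observability statement in the sense of van Handel \cite{vH}, from whom we borrow the duality between observable functions and nonobservable measures. In our model the hidden dynamics depend on the observation and the coefficients are singular, so we give these arguments in full.

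\section{Definitions and Proof Outline}
\label{sec:outline}

We write $\Tr$ for the real part of the trace. The inner product of $\mathcal H_d$ is $\Tr(HH')$, and its dimension is $n=d+\beta d(d-1)/2$, where $\beta=\dim_{\mathbb R}\mathbb F$. The process $\dot H$ has generator $\frac12\Delta_{\mathbb S}$.

We use two known facts. First, $(H_t,\dot H_t)$ has a density for $t>0$, by Hörmander's theorem. Second, $H$ almost surely avoids any given submanifold of codimension at least $2$ at all positive times \cite[Proposition 2]{Per}. The matrices with a repeated eigenvalue form a finite union of submanifolds of codimension at least $\beta+1$, so the spectrum of $H_t$ is simple for all $t>0$.

If $H$ is diagonal with simple spectrum, then $\dot\Lambda$ is the diagonal of $\dot H$. For $d=2$, a diagonal unitary conjugation makes the remaining entry of $\dot H$ nonnegative, and this entry is then fixed by $|\dot H|=1$. Thus for $d=2$ the process $(Y_t)_{t>0}$ can be identified with the orbit process, and is Markovian. Unless stated otherwise, $d\geq3$ from now on.

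\subsection{Visible and hidden variables}

Let $\Sigma$ be the unit sphere of the space $\mathcal H_d^\circ$ of self-adjoint matrices with zero diagonal, with gradient $\nabla$ and Laplacian $\Delta$. Set
\[ \mathcal Y:=\{y=(\lambda,a)\in\mathbb R^d\times\mathbb R^d:\lambda_1<\cdots<\lambda_d,\ |a|<1\},\qquad\rho:=\sqrt{1-|a|^2}. \]
We identify a point $(y,\omega)$ of $M:=\mathcal Y\times\Sigma$ with the pair $(\diag\lambda,\diag a+\rho\omega)$. Let $K\subset G$ be generated by the diagonal unitary conjugations and, if $\mathbb F=\mathbb C$, the transposition. It acts on $M$ through $\omega$ alone, and contains every $\mathbb R$-algebra automorphism of $\mathbb F$, applied entrywise.

An \emph{edge} is an unordered pair $e=\{i,j\}$ of distinct indices. Define
\begin{gather*}
\phi_e=\phi_{ij}:=2|\omega_{ij}|^2,\qquad\Phi_i:=\sum_{j\neq i}\frac{\phi_{ij}}{\lambda_i-\lambda_j},\\
Q_{ij}:=\sum_{k\neq i,j}\Big(\frac1{\lambda_i-\lambda_k}+\frac1{\lambda_j-\lambda_k}\Big)\omega_{ik}\omega_{kj}\quad(i\neq j),\qquad Q_{ii}:=0.
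\end{gather*}
For distinct indices $i_1,\ldots,i_l$ with $l\geq3$, we call
\[ c_{i_1\cdots i_l}:=\re(\omega_{i_1i_2}\omega_{i_2i_3}\cdots\omega_{i_li_1}) \]
a \emph{cycle} of length $l$. Since $c_{ijk}$ is symmetric in its indices, $\Tr(Q\omega)=0$, so $Q$ is a vector field on $\Sigma$ depending on $\lambda$. All these objects are $K$-invariant. We regard vector fields as first order operators.

\begin{lemma}[proved in Section \ref{ssec:generator}]
\label{lem:generator}
If $(H,\dot H)$ starts in $M$, then it is unitarily conjugate at all times to a diffusion $(Y,\omega)$ in $M$, with the same starting point, infinite lifetime, and generator
\begin{align*}
\mathcal L&=\mathcal L_0+\rho^2\Phi\cdot\partial_a+\frac1{2\rho^2}\Delta+\rho Q-\frac12\nabla(a\cdot\Phi),\\
\mathcal L_0&=a\cdot\partial_\lambda+\frac12\sum_{i,j}(\delta_{ij}-a_ia_j)\partial_{a_i}\partial_{a_j}-\frac{n-1}2\,a\cdot\partial_a.
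\end{align*}
\end{lemma}

This is a filtering problem: the hidden variable $\omega$ is observed through the drift $\rho^2\Phi$ of the velocity $a=\dot\Lambda$.

\subsection{The estimation algebra}

Let $\sigma$ be the positive square root of $I-aa^\top$, and set $X_i:=\sum_j\sigma_{ij}\partial_{a_j}$ and $h:=\rho^2\sigma^{-1}\Phi$. Then $\mathcal L_0=\frac12\sum_{i=1}^dX_i^2+X_0$, where $X_0-a\cdot\partial_\lambda$ is a vector field in the variable $a$ alone. Expanding the squares, we find
\begin{equation}
\label{eq:squares}
\mathcal L=\frac12\sum_{i=1}^dD_i^2+D_0,\qquad D_i:=X_i+h_i,\qquad D_0:=X_0+N,
\end{equation}
where
\[ N=N_y:=\frac1{2\rho^2}\Delta+\rho Q-\frac12\nabla(a\cdot\Phi)+V,\qquad V:=-\frac12\sum_i\big((X_ih_i)+h_i^2\big). \]
A \emph{bracket} will mean an operator
\[ [D_{i_1},[D_{i_2},\ldots[D_{i_{l-1}},D_{i_l}]\ldots]],\qquad l\geq1,\quad 0\leq i_1,\ldots,i_{l-1}\leq d,\quad 1\leq i_l\leq d. \]
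Let $\mathfrak g$ be the space of differential operators on $M$ which, locally in $y$, are finite linear combinations of the identity and of brackets, with coefficients that are smooth functions of $y$. We identify a function with the operator of multiplication by it.

Set $w:=\prod_e\phi_e$. Let $\mathcal A$ be the algebra without unit generated by $w^5$, the functions $w^5\phi_e$, and the functions $w^5c$ for $c$ a cycle of length at most $5$.

\begin{lemma}[proved in Section \ref{ssec:algebra}]
\label{lem:algebra}
The space $\mathfrak g$ contains $\mathcal A$, and the vector fields $\partial_{a_i}$ and $R_i:=\partial_{\lambda_i}-\frac12\nabla\Phi_i$ for $1\leq i\leq d$.
\end{lemma}

\begin{lemma}[proved in Section \ref{ssec:separation}]
\label{lem:separation}
There is a $K$-invariant open set $\Sigma_0\subset\Sigma$ of full measure with the following property. If a finite signed measure carried by $\Sigma_0$ annihilates $\mathcal A$, then it annihilates every bounded $K$-invariant Borel function.
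\end{lemma}

\subsection{Observability}

\begin{proof}[Proof of Theorem \ref{thm:observability}]
Averaging an initial law over $G$ changes neither its image in $\mathcal X$ nor the law of $\Lambda$, and a $G$-invariant law is determined by its image. This proves one implication. For the other, let $\mu$ and $\nu$ be $G$-invariant and give the same law to $\Lambda|_{[t_0,t_1]}$. Shrinking the interval, we assume $t_0>0$. Let $\mu_t$ and $\nu_t$ be the corresponding laws of $(H_t,\dot H_t)$. We first show that $\mu_{t_0}=\nu_{t_0}$. For $d=2$ this is clear, because $Y_{t_0}$ determines the orbit.

Suppose $d\geq3$. Let $\mathcal N$ be the space of finite signed measures $\zeta$ on $M$ such that, for some $\varepsilon>0$, the signed law of $Y|_{[0,\varepsilon]}$ with initial measure $\zeta$ is zero. Set
\[ \mathcal V:=\{f\in\mathcal C_c^\infty(M):\zeta(f)=0\text{ for all }\zeta\in\mathcal N\}. \]
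This space contains $\mathcal C_c^\infty(\mathcal Y)$. Since $\mathcal N$ is stable under multiplication by bounded functions of $y$, the space $\mathcal V$ is stable under multiplication by $\mathcal C^\infty(\mathcal Y)$. An element of $\mathcal N$ stays in $\mathcal N$ for a short time under the semigroup of $(Y,\omega)$, so differentiation at time zero shows that $\mathcal V$ is stable under $\mathcal L$. By \eqref{eq:squares},
\[ [\mathcal L,a_i]=\sum_j\sigma_{ij}D_j+\text{a function of }y. \]
Hence $\mathcal V$ is stable under $D_1,\ldots,D_d$, then under $D_0$, and by a partition of unity under all of $\mathfrak g$. By Lemma \ref{lem:algebra}, it contains $\chi(y)g(\omega)$ for all $\chi\in\mathcal C^\infty_c(\mathcal Y)$ and $g\in\mathcal A$.

Almost every point of $\mathcal H_d\times\mathbb S$ is unitarily conjugate to a point of $\mathcal Y\times\Sigma_0$, which we choose measurably. As $\mu_{t_0}$ and $\nu_{t_0}$ have densities, this choice sends $\mu_{t_0}-\nu_{t_0}$ to a measure $\zeta$ carried by $\mathcal Y\times\Sigma_0$, and $\zeta\in\mathcal N$ by assumption. Apply Lemma \ref{lem:separation} to the second marginal of $\chi\zeta$. We find that $\zeta(\chi g)=0$ for every bounded $K$-invariant Borel function $g$ on $\Sigma$, so the image of $\zeta$ in $M/K=\mathcal Y\times(\Sigma/K)$ is zero. Thus $\mu_{t_0}$ and $\nu_{t_0}$ agree on $G$-invariant functions. Being $G$-invariant, they are equal.

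It remains to go back to time zero, for any $d\geq2$. Let $f(x,v)=e^{\mathsf i\Tr(\xi x)}g(v)$, with $\xi\in\mathcal H_d$ and $g\in\mathcal C^\infty(\mathbb S)$. By the Feynman--Kac formula,
\[ \mathbb E_{x,v}[f(H_t,\dot H_t)]=e^{\mathsf i\Tr(\xi x)}\big(e^{t(\Delta_{\mathbb S}/2+\mathsf i\Tr(\xi\,\cdot\,))}g\big)(v). \]
On a Sobolev space of high order over $\mathbb S$, the exponent is a bounded perturbation of a nonpositive self-adjoint operator, so it generates an analytic semigroup. The function $t\mapsto(\mu_t-\nu_t)(f)$ is therefore analytic on $(0,\infty)$ and continuous at $0$. It vanishes for $t\geq t_0$, hence at $0$. Such functions $f$ determine finite measures, so $\mu=\nu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimal}]
The first claim is Theorem \ref{thm:observability} for Dirac masses. For $\mathbb F=\mathbb C$ and $d\geq2$, consider the points of $M$ such that $\omega_{1j}>0$ for all $j\geq2$ and, if $d\geq3$, $\operatorname{Im}\omega_{23}>0$. They form a manifold of dimension $2d+(d-1)+(d-1)(d-2)-1=d^2$. An element of $G$ sending one of these points to another fixes $\diag\lambda$, so it belongs to $K$, and the sign conditions force the two points to be equal. Thus $F$ is injective on this manifold, and we conclude by invariance of domain.
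\end{proof}

\subsection{The filter}
\label{ssec:filter}

Fix $0<s\leq t$, and start $(Y,\omega)$ from a law $\pi_0$ carried by a single fibre $\{y_0\}\times\Sigma$. Let $\mathcal U$ be a relatively compact open subset of $\mathcal Y$ containing $y_0$, and set
\[ \mathsf E:=\{Y_v\in\mathcal U\text{ for all }0\leq v\leq t\}. \]
By Lemma \ref{lem:generator}, countably many such events cover almost every path.

Under a reference probability $\mathbb Q$, let $B$ and $W$ be independent Brownian motions in $\mathbb R^d$ and $\mathcal H_d^\circ$. Consider the Stratonovich system
\begin{equation}
\label{eq:reference}
\begin{aligned}
\dif Y&=\textstyle\sum_iX_i\circ\dif B^i+X_0\,\dif v,\\
\dif\omega&=\rho^{-1}\big({\circ}\,\dif W-\omega\Tr(\omega\circ\dif W)\big)+\big(\rho Q-\tfrac12\nabla(a\cdot\Phi)\big)\dif v,\\
\dif\log Z&=\textstyle\sum_ih_i\circ\dif B^i+V\,\dif v.
\end{aligned}
\end{equation}
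We multiply all its coefficients by a function $\chi\in\mathcal C_c^\infty(\mathcal Y)$ equal to $1$ near $\overline{\mathcal U}$, and place the support of $\chi$ in a large torus $\mathbb T$. The first two equations then define a smooth stochastic flow \cite{Kunita} on the compact manifold $\overline M:=\mathbb T\times\Sigma$. For $f\in\mathcal C^\infty(\overline M)$ and $v\leq v'$, set
\[ T_{v,v'}f(x):=\mathbb E^W\big[Z_{v'}f(Y_{v'},\omega_{v'})\big],\qquad\pi_v:=\pi_0T_{0,v}, \]
where the solution starts from $(Y,\omega)=x$ and $Z=1$ at time $v$, and only $W$ is integrated out. The random operator $T_{v,v'}$ is a function of the increments of $B$ over $[v,v']$. It preserves smoothness and $K$-invariance, and $T_{v,v'}T_{v',v''}=T_{v,v''}$. Since $Y$ is driven by $B$ alone, $\pi_v$ is a positive measure on the fibre $\{Y_v\}\times\Sigma$.

Until $Y$ leaves $\mathcal U$, the process $Z$ is the exponential martingale of the Itô integral $\int h\cdot\dif B$. By Girsanov's theorem, weighting by $Z$ adds the drift $\sigma h=\rho^2\Phi$ to $a$, and so produces the diffusion of Lemma \ref{lem:generator}. Moreover $B$ can be recovered from $Y$ until that time, as $\sigma$ is invertible. It follows that on $\mathsf E$ the true law of $Y|_{[0,t]}$ has density $\pi_t(1)$ with respect to its law under $\mathbb Q$, and that
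\begin{equation}
\label{eq:bayes}
\mathbb E[g(Y_t,\omega_t)\,|\,\mathcal F_t]=\frac{\pi_t(g)}{\pi_t(1)}=\frac{\pi_s(T_{s,t}g)}{\pi_s(T_{s,t}1)}\qquad\text{on }\mathsf E.
\end{equation}

The next lemma says that no information is destroyed between the times $s$ and $t$.

\begin{lemma}[proved in Section \ref{ssec:backward}]
\label{lem:backward}
Let $g_0,\ldots,g_p\in\mathcal C^\infty(\overline M)$ be linearly independent on each fibre over $\mathcal U$. Then $\mathbb Q$-almost surely on $\mathsf E$, the measure $\pi_s$ is equivalent to the Lebesgue measure of $\{Y_s\}\times\Sigma$, and the functions $T_{s,t}g_j$ are linearly independent on this fibre.
\end{lemma}

Let $\mathcal D$ be the Malliavin derivative with respect to $B|_{[0,s]}$.

\begin{lemma}[proved in Section \ref{ssec:malliavin}]
\label{lem:malliavin}
Let $(f_j)$ be a finite deterministic family in $\mathcal C^\infty(\overline M)$. The variables $\pi_s(f_j)$ belong to $\mathbb D^{1,2}$. Moreover, $\mathbb Q$-almost surely on the event that $Y$ stays in $\mathcal U$ during $[0,s]$, the following holds simultaneously for all real vectors $(\gamma_j)$. If
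\[ \sum_j\gamma_j\pi_s(f_j)=0\qquad\text{and}\qquad\sum_j\gamma_j\mathcal D\pi_s(f_j)=0, \]
then $f=\sum_j\gamma_jf_j$ satisfies $\pi_s(Pf)=0$ for every $P\in\mathfrak g$.
\end{lemma}

\subsection{Densities of the forecasts}

We use the criterion of Bouleau and Hirsch \cite{BH} in the following form; see \cite[Theorem 2.1.2 and the remark after it]{Nualart}. If a random vector $\Xi$ has components in $\mathbb D^{1,2}_{\mathrm{loc}}$, then the image under $\Xi$ of the Wiener measure, restricted to the event that the $\mathcal D\Xi_j$ are linearly independent, is absolutely continuous.

\begin{proposition}
\label{prop:density}
Let $d\geq3$, and let $g_0=1,g_1,\ldots,g_p$ be smooth $G$-invariant functions on $\mathcal H_d\times\mathbb S$ that are linearly independent on each fibre $\{y\}\times\Sigma$ of $M$. For every initial law and all $0<s\leq t$, the vector
\[ m:=\big(\mathbb E[g_j(H_t,\dot H_t)\,|\,\mathcal F_t]\big)_{1\leq j\leq p} \]
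almost surely has an absolutely continuous conditional law given $Y|_{[s,t]}$.
\end{proposition}

\begin{proof}
Call a Borel subset of $\mathcal C([s,t],\mathbb R^{2d})\times\mathbb R^p$ \emph{thin} if its section over every path is Lebesgue negligible. It is enough to show that $(Y|_{[s,t]},m)$ almost surely avoids each thin set, for its law is then absolutely continuous with respect to the product of the law of $Y|_{[s,t]}$ and the Lebesgue measure.

At time $s/2$, the pair $(H,\dot H)$ is almost surely unitarily conjugate to a point of $M$, whose first component is $\mathcal F_{s/2}$-measurable. Conditioning on $\mathcal F_{s/2}$ and shifting time, we may assume that we are in the setting of Section \ref{ssec:filter}. It then suffices to work under $\mathbb Q$ and on $\mathsf E$, with $m$ given by \eqref{eq:bayes}. For $j\geq1$ we replace $g_j$ by $\chi g_j\in\mathcal C^\infty(\overline M)$, which changes nothing on $\mathsf E$.

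Freeze the increments of $B$ after time $s$. The functions
\[ f_j:=T_{s,t}g_j\quad(0\leq j\leq p),\qquad f_{p+i}:=\chi y_if_0\quad(1\leq i\leq2d) \]
become deterministic. They are smooth and $K$-invariant, and $f_0>0$. Set $\Xi_j:=\pi_s(f_j)/\pi_s(f_0)$ for $1\leq j\leq p+2d$. These variables are in $\mathbb D^{1,2}_{\mathrm{loc}}$, and $\Xi=(m,Y_s)$ on $\mathsf E$.

Take a path in $\mathsf E$ for which the conclusions of Lemmas \ref{lem:backward} and \ref{lem:malliavin} hold, and suppose that $\sum_j\gamma_j\mathcal D\Xi_j=0$ for this path. Then
\[ f:=\sum_{j=1}^{p+2d}\gamma_j(f_j-\Xi_jf_0) \]
satisfies both assumptions of Lemma \ref{lem:malliavin}, so $\pi_s(Pf)=0$ for all $P\in\mathfrak g$. By Lemma \ref{lem:algebra}, the signed measure $f\pi_s$ annihilates $\mathcal A$. By Lemma \ref{lem:separation} it annihilates $f$ itself, so $f$ vanishes on the fibre over $Y_s$. The terms with $j>p$ vanish there anyway, and Lemma \ref{lem:backward} gives $\gamma_1=\cdots=\gamma_p=0$. Near that fibre we now have $f=f_0\sum_i\gamma_{p+i}(y_i-Y^i_s)$. Taking for $P$ the fields $R_i$ and $\partial_{a_i}$, we get $\gamma_{p+i}\pi_s(f_0)=0$ for all $i$. Hence $\gamma=0$.

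By the Bouleau--Hirsch criterion, the law of $(m,Y_s)$ on $\mathsf E$ is absolutely continuous in $\mathbb R^{p+2d}$, for almost every value of the frozen increments. Given these increments, $Y|_{[s,t]}$ is a measurable function of $Y_s$. By Fubini's theorem, a thin set corresponds to a negligible set of values of $(m,Y_s)$, which concludes the proof.
\end{proof}

\begin{lemma}[proved in Section \ref{ssec:moments}]
\label{lem:moments}
For $\tau>0$, the functions
\[ g_j(x,v):=\mathbb E_{x,v}\big[(\Tr H_\tau^3)^j\big],\qquad j\geq0, \]
are polynomial, $G$-invariant, and linearly independent on each fibre of $M$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:memory} and Corollary \ref{cor:memory}]
With $\tau=u-t$, the Markov property of $(H,\dot H)$ gives $m_j=\mathbb E[g_j(H_t,\dot H_t)\,|\,\mathcal F_t]$. The theorem follows from Lemma \ref{lem:moments} and Proposition \ref{prop:density}.

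If the first point of the corollary failed, $m_1$ would be a function of $Y|_{[s,t]}$, and its conditional law would be a Dirac mass. The second point holds because the image of $\mathbb R^q$ under a locally Lipschitz map to $\mathbb R^{q+1}$ is negligible.
\end{proof}

\section{Proof of the Lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:generator}}
\label{ssec:generator}

We recall the moving frame of \cite[Lemmas 1 and 2]{Per}, in a form valid over $\mathbb F$. The spectral projections $\Pi_i$ of $H$ are of class $\mathcal C^1$. Let $U$ solve Kato's equation $\dot U=\sum_i\dot\Pi_i\Pi_iU$, with $U_0=I$. Then $U$ is adapted and unitary, $U^*\Pi_iU$ is constant, and $\dot u:=U^*\dot U$ has zero diagonal because $\Pi_i\dot\Pi_i\Pi_i=0$. Set $A:=U^*\dot HU$, with diagonal $a$. Differentiating $U^*HU=\diag\lambda$ gives
\[ \dot\lambda=a,\qquad\dot u_{ij}=-\frac{A_{ij}}{\lambda_i-\lambda_j}\quad(i\neq j). \]
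Since $U$ has finite variation and acts by isometries, $A$ is a Brownian motion on $\mathbb S$ with the additional drift $A\dot u-\dot uA$. Without the noise, these are the equations of Pechukas and Yukawa \cite{Pechukas,Yukawa}.

The drift is bounded as long as the gaps between eigenvalues are bounded below. The diagonal matrices form a subsphere of $\mathbb S$ of codimension $n-d\geq3$, which is polar for Brownian motion. By Girsanov's theorem $A$ never meets it, and we can write $A=\diag a+\rho\omega$ with $\rho>0$ at all times.

The metric of $\mathbb S$ is $|\dif a|^2+\dif\rho^2+\rho^2|\dif\omega|^2$, so $a\cdot\partial_\lambda+\frac12\Delta_{\mathbb S}=\mathcal L_0+\frac1{2\rho^2}\Delta$. The entries of the drift are
\[ (A\dot u-\dot uA)_{ii}=\rho^2\Phi_i,\qquad(A\dot u-\dot uA)_{ij}=-\rho\,\frac{a_i-a_j}{\lambda_i-\lambda_j}\,\omega_{ij}+\rho^2Q_{ij}\quad(i\neq j). \]
The drift of $\omega$ is obtained by dividing the off-diagonal part by $\rho$ and projecting it on $T_\omega\Sigma$. Since $a\cdot\Phi=\sum_{i<j}\frac{a_i-a_j}{\lambda_i-\lambda_j}\phi_{ij}$, the result is $-\frac12\nabla(a\cdot\Phi)+\rho Q$.

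\subsection{Proof of Lemma \ref{lem:algebra}}
\label{ssec:algebra}

The real span of the brackets is an ideal in the Lie algebra generated by $D_0,\ldots,D_d$. Each element $P$ of that Lie algebra is the sum of a vector field $X_P$ on $\mathcal Y$ and of a differential operator in $\omega$ depending on $y$. For $f,f'\in\mathcal C^\infty(\mathcal Y)$, we therefore have
\[ [fP,f'P']=ff'[P,P']+f(X_Pf')P'-f'(X_{P'}f)P, \]
and the same holds if $P$ or $P'$ is the identity. It follows that $\mathfrak g$ is a Lie algebra and that $[D_0,\mathfrak g]\subset\mathfrak g$.

\subsubsection*{Step 1: the curvature}
Since $\sigma^{-2}=I+\rho^{-2}aa^\top$, the space $\mathfrak g$ contains
\[ \widetilde D_i:=\sum_j(\sigma^{-1})_{ij}D_j=\partial_{a_i}+\rho^2\Phi_i+(a\cdot\Phi)a_i. \]
The functions $\Phi_i$ do not depend on $a$, so for $i\neq j$,
\[ [\widetilde D_i,\widetilde D_j]=3(a_j\Phi_i-a_i\Phi_j),\qquad\big[\widetilde D_j,[\widetilde D_i,\widetilde D_j]\big]=3\Phi_i. \]
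Thus $\Phi_i\in\mathfrak g$, and by subtraction $\partial_{a_i}\in\mathfrak g$.

\subsubsection*{Step 2: splitting the drift}
The function $\sum_i(X_ih_i)$ is a combination of the $\Phi_j$ with coefficients depending on $a$. By Step 1, $D_0$ is equal modulo $\mathfrak g$ to
\[ D':=\sum_ia_iR_i+\frac1{2\rho^2}\Delta+\rho Q-\frac12\big(\rho^4|\Phi|^2+\rho^2(a\cdot\Phi)^2\big). \]
The last term is an even polynomial in $a$. Expanding it, we can write $D'=P_*+\sum_\alpha\theta_\alpha(a)P_\alpha$. Here the operators $P_*$ and $P_\alpha$ involve neither $a$ nor $\partial_a$, and the $\theta_\alpha$ are the functions $a_i$, $\rho^{-2}$, $\rho$ and the monomials of degree $2$ and $4$. Taking commutators with the $\partial_{a_i}$, we get
\[ \sum_\alpha(\partial_a^\kappa\theta_\alpha)P_\alpha\in\mathfrak g\qquad\text{for every multi-index }\kappa\neq0. \]
The $\theta_\alpha$ are analytic on the unit ball, and no nontrivial linear combination of them is constant. So at each point, the vectors $(\partial_a^\kappa\theta_\alpha)_\alpha$ with $\kappa\neq0$ span the whole space. Solving for the $P_\alpha$ near that point shows that they belong to $\mathfrak g$. In particular $R_i$, $\Delta$ and $Q$ are in $\mathfrak g$.

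\subsubsection*{Step 3: edges and triangles}
Let $\mathcal M$ be the $\mathcal C^\infty(\mathcal Y)$-module of functions that belong to $\mathfrak g$. Taking commutators, we see that it is stable under $R_i$ and $Q$, and under the pairing
\[ \Gamma(f,g):=\langle\nabla f,\nabla g\rangle=\tfrac12\big[[\Delta,f],g\big]. \]
(For the use of such pairings to generate invariants, compare Mendes and Radeschi \cite{MR}.) Hence $\mathcal M$ is also stable under $\partial_{\lambda_i}=R_i+\frac12\Gamma(\Phi_i,\cdot\,)$. For distinct $i,j,k$,
\[ \partial_{\lambda_j}\Phi_i=\frac{\phi_{ij}}{(\lambda_i-\lambda_j)^2},\qquad\partial_{\lambda_k}(Q\phi_{ij})=\Big(\frac4{(\lambda_i-\lambda_k)^2}+\frac4{(\lambda_j-\lambda_k)^2}\Big)c_{ijk}. \]
So $\mathcal M$ contains all the $\phi_{ij}$ and $c_{ijk}$.

\subsubsection*{Step 4: products}
We do not know that $\mathcal M$ is stable under products, and the weight $w$ serves to get around this. Let $\mathcal M_0$ be the set of polynomials $f$ in $\omega$, of positive degree, which define an element of $\mathcal M$ and are homogeneous in each entry $\omega_e$ separately, say of degree $\deg_ef$. For homogeneous polynomials, Euler's identity gives
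\begin{equation}
\label{eq:euler}
\Gamma(f,g)=\langle\partial f,\partial g\rangle-(\deg f)(\deg g)fg\qquad\text{on }\Sigma,
\end{equation}
where $\partial$ is the Euclidean gradient of $\mathcal H_d^\circ$. In particular, for $f\in\mathcal M_0$,
\begin{equation}
\label{eq:edge}
\Gamma(\phi_e,f)=2(\deg_ef)f-2(\deg f)\phi_ef.
\end{equation}
This shows that $\mathcal M_0$ is stable under multiplication by each $\phi_e$. Now let $\phi=\phi_e$ and $\phi'=\phi_{e'}$ for two distinct edges, so that $\Gamma(\phi,\phi')=-4\phi\phi'$. By the Leibniz rule,
\[ \Gamma(\phi f,\phi'g)+\Gamma(\phi'f,\phi g)-\Gamma(f,\phi\phi'g)-\Gamma(\phi\phi'f,g)=2fg\,\Gamma(\phi,\phi'). \]
So $\phi\phi'fg\in\mathcal M_0$ whenever $f,g\in\mathcal M_0$, and a fortiori
\begin{equation}
\label{eq:product}
wfg\in\mathcal M_0\qquad\text{for all }f,g\in\mathcal M_0.
\end{equation}
The subset $w\mathcal M_0$ of $\mathcal M_0$ is therefore stable under products.

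\subsubsection*{Step 5: longer cycles}
Let $c$ be a cycle such that $w^rc\in\mathcal M_0$. Let $c'$ be obtained from it by inserting a new index $k$ between two consecutive indices $i$ and $j$. The cycles $c$ and $c_{ijk}$ have only the edge $\{i,j\}$ in common, and $\langle\partial c,\partial c_{ijk}\rangle=\frac12c'$. By \eqref{eq:euler} and \eqref{eq:edge}, the difference
\[ \Gamma(w^{r+2}c,c_{ijk})-\tfrac12w^{r+2}c' \]
is a linear combination of $w^{r+2}c\,c_{ijk}$ and of the $\phi_e^{-1}w^{r+2}c\,c_{ijk}$. Each of these is the product of a monomial in the $\phi_e$ by $w^{r+1}c\,c_{ijk}$, which lies in $\mathcal M_0$ by \eqref{eq:product}. Hence $w^{r+2}c'\in\mathcal M_0$.

Starting from the triangles, we find that $w^4c\in\mathcal M_0$ for every cycle of length at most $5$. All the generators of $\mathcal A$ thus belong to $w\mathcal M_0$, and $\mathcal A\subset\mathcal M$.

\subsection{Proof of Lemma \ref{lem:separation}}
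\label{ssec:separation}

For distinct $j,k\geq2$, set $q_{jk}:=\omega_{1j}\omega_{jk}\omega_{k1}$. An element of $K$ acts on all the $q_{jk}$ by one and the same automorphism of $\mathbb F$. Let $\Sigma_0$ be the set of $\omega$ such that $w(\omega)>0$ and such that, for all distinct $j,k,l\geq2$, the elements
\[ 1,\quad q_{jk},\quad q_{jl},\quad q_{jk}q_{kl} \]
span $\mathbb F$ over $\mathbb R$. This set is open and $K$-invariant. Its complement is a finite union of proper algebraic subsets of $\Sigma$, so it is negligible.

Let $\iota:\Sigma\to\mathbb R^J$ be the $K$-invariant map whose coordinates are the generators of $\mathcal A$. We claim that if $\omega\in\Sigma_0$ and $\iota(\omega')=\iota(\omega)$, then $\omega'\in K\omega$. Indeed, $\omega$ and $\omega'$ then have the same moduli of entries, and the same cycles of length at most $5$. After conjugating each of them by a diagonal unitary matrix, we may assume that $\omega_{1j}=\omega'_{1j}>0$ for all $j\geq2$. Then $q_{jk}$ is a positive multiple of $\omega_{jk}$. The cycles through the index $1$ show that
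\begin{equation}
\label{eq:paths}
\re(\omega_{ij}),\qquad\re(\omega_{ij}\omega_{jk}),\qquad\re(\omega_{ij}\omega_{jk}\omega_{kl})
\end{equation}
take the same values for $\omega$ and $\omega'$, whenever the indices are distinct and at least $2$.

If $d=3$, the entries $\omega_{23}$ and $\omega'_{23}$ have the same modulus and real part, so they differ by an automorphism of $\mathbb F$ and the claim follows. If $d\geq4$, compare the triple $(\omega_{23},\omega_{34},\omega_{42})$ with its counterpart in $\omega'$. The real parts agree. The imaginary parts have the same Gram matrix and, when $\mathbb F=\mathbb H$, the same determinant, thanks to $c_{234}$. The automorphisms of $\mathbb C$ and $\mathbb H$ act on imaginary parts as $O(1)$ and $SO(3)$, so after applying one to $\omega'$ the two triples are equal. Suppose now that $i\geq5$, and that $\omega$ and $\omega'$ agree on indices less than $i$. Given $2\leq j<i$, choose $k,l\in\{2,\ldots,i-1\}$ so that $j,k,l$ are distinct. By \eqref{eq:paths},
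\[ \re\big((\omega_{ij}-\omega'_{ij})z\big)=0\qquad\text{for }z\in\{1,\omega_{jk},\omega_{jl},\omega_{jk}\omega_{kl}\}. \]
These elements span $\mathbb F$, so $\omega_{ij}=\omega'_{ij}$. The claim follows by induction on $i$.

Let $\zeta$ be carried by $\Sigma_0$ and annihilate $\mathcal A$. The measure $\iota_*(w^5\zeta)$ has compact support and all its moments vanish, so it is zero. If $C\subset\Sigma_0$ is compact and $K$-invariant, then $C=\iota^{-1}(\iota(C))$ by the claim. Thus $w^{-5}\mathbf 1_C$ is a bounded Borel function of $\iota$, and $\zeta(C)=0$. By inner regularity and compactness of $K$, the measure $\zeta$ vanishes on every $K$-invariant Borel set.

\subsection{Proof of Lemma \ref{lem:backward}}
\label{ssec:backward}

Freeze a path of $B$ in $\mathsf E$. Then $\omega$ is a Brownian motion on $\Sigma$ run with the deterministic clock $\int\rho^{-2}\dif v$, with an additional bounded drift. By Girsanov's theorem, the law of $\omega_s$ is equivalent to the Lebesgue measure. So is $\pi_s$, since $Z_s>0$.

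For the second claim we use the pathwise form of the filter, which goes back to Clark \cite{Clark}. Write $h_i=\sum_e\eta_{ie}(y)\phi_e(\omega)$, and for $s\leq v\leq t$ set
\[ \xi^e_v:=\sum_i\int_s^v\eta_{ie}(Y)\circ\dif B^i,\qquad\psi_v:=\sum_e\xi_v^e\phi_e. \]
Start \eqref{eq:reference} at time $s$ from a point of the fibre over $Y_s$, with $Z_s=1$. The processes $\xi^e$ and $\phi_e(\omega)$ have zero covariation, so an integration by parts gives
\[ Z_ve^{-\psi_v(\omega_v)}=\exp\Big(-\sum_e\int_s^v\xi^e_r\,\dif\phi_e(\omega_r)+\int_s^vV(Y_r,\omega_r)\,\dif r\Big). \]
The right-hand side contains no integral against $B$, which we freeze again. Given a linear combination $g$ of the $g_j$, let $F$ solve
\begin{equation}
\label{eq:robust}
\partial_vF_v+e^{\psi_v}N_{Y_v}\big(e^{-\psi_v}F_v\big)=0,\qquad F_t=e^{\psi_t}g(Y_t,\cdot\,).
\end{equation}
This is a uniformly parabolic equation on $\Sigma$, whose coefficients are smooth in space and Hölder continuous in time, so it has a classical solution which is smooth in space. By Itô's formula, $Z_ve^{-\psi_v(\omega_v)}F_v(\omega_v)$ is a martingale with respect to $W$. Hence $F_s=T_{s,t}g(Y_s,\cdot\,)$.

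It remains to see that $F_t\neq0$ implies $F_s\neq0$. This is the classical backward uniqueness argument \cite{BT}. After reversing and changing time, \eqref{eq:robust} reads $\dot F=\Delta F+R$ on a bounded interval, where $\|R\|\leq C(\|F\|+\|\nabla F\|)$ in $L^2(\Sigma)$. As long as $F\neq0$, set $q:=\|\nabla F\|^2/\|F\|^2$ and $E:=\Delta F+qF$. Since $E$ is orthogonal to $F$,
\[ \dot q=\frac{-2\|E\|^2-2\langle E,R\rangle}{\|F\|^2}\leq\frac{\|R\|^2}{2\|F\|^2}\leq C^2(1+q). \]
So $q$ is bounded. The derivative of $\log\|F\|$ is at least $-q-C(1+\sqrt q)$, and $F$ cannot reach zero.

\subsection{Proof of Lemma \ref{lem:malliavin}}
\label{ssec:malliavin}

Applying Itô's formula to \eqref{eq:reference} and integrating $W$ out, we obtain the Zakai equation
\begin{equation}
\label{eq:zakai}
T_{v,v'}f=f+\sum_{i=1}^d\int_v^{v'}T_{v,r}D_if\,\dif B_r^i+\int_v^{v'}T_{v,r}\Big(D_0+\frac12\sum_{i=1}^dD_i^2\Big)f\,\dif r.
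\end{equation}
In this section, $D_0,\ldots,D_d$ and their brackets are the operators of the system after the cut-off. They have smooth coefficients on $\overline M$, and agree over $\mathcal U$ with the original ones.

Fix $f\in\mathcal C^\infty(\overline M)$. For a bracket $P$ and $0\leq v\leq s$, set
\[ \ell_v(P):=\pi_v(PT_{v,s}f). \]
For a smooth stochastic flow, the Malliavin derivative $\mathcal D^i_v$ of a function of the state at time $s$ is obtained by differentiating the flow from $v$ to $s$ along the $i$th driving vector field; see \cite[Section 2.2]{Nualart}. Here this field is $\chi(X_i+h_iZ\partial_Z)$, and it acts as $D_i$ on functions that are linear in $Z$. Integrating $W$ out, we find that $\pi_s(f)\in\mathbb D^{1,2}$ and
\begin{equation}
\label{eq:derivative}
\mathcal D_v^i\pi_s(f)=\ell_v(D_i).
\end{equation}

We now expand the increments of $\ell(P)$. Write $O(\varepsilon^\alpha)$ for a random number, or a random smooth function, whose absolute value, or each of whose Sobolev norms, is bounded by a constant times $\varepsilon^\alpha$ in each $L^r(\mathbb Q)$, $r<\infty$, uniformly in $v$. The flow, the weight $Z$ and their spatial derivatives have bounded moments of all orders \cite{Kunita}. Hence each Sobolev norm of $T_{v,v'}f$ is bounded in $L^r(\mathbb Q)$ by a constant times some Sobolev norm of $f$. Set
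\[ b^i:=B^i_{v+\varepsilon}-B^i_v,\qquad b^{ij}:=\int_v^{v+\varepsilon}(B^i_r-B^i_v)\circ\dif B^j_r,\qquad T:=T_{v,v+\varepsilon}. \]
Iterating \eqref{eq:zakai}, and bounding the remainders by the Burkholder--Davis--Gundy inequality in Sobolev spaces, we get
\begin{equation}
\label{eq:taylor}
TF=F+\sum_ib^iD_iF+\sum_{i,j}b^{ij}D_iD_jF+\varepsilon D_0F+O(\varepsilon^{3/2})
\end{equation}
for every $F=O(1)$ that is independent of the increments of $B$ over $[v,v+\varepsilon]$. This applies to $F:=T_{v+\varepsilon,s}f$ and to $PF$, and
\[ \ell_{v+\varepsilon}(P)-\ell_v(P)=\pi_v\big((TP-PT)F\big). \]
Since $b^{ij}+b^{ji}=b^ib^j$, we have
\[ \sum_{i,j}b^{ij}[D_iD_j,P]=\sum_{i,j}b^{ij}\big[D_i,[D_j,P]\big]+\sum_{i,j}b^ib^j[D_j,P]D_i. \]
Moreover $F+\sum_ib^iD_iF=T_{v,s}f+O(\varepsilon)$ by \eqref{eq:taylor}. Putting these together,
\begin{equation}
\label{eq:increment}
\begin{aligned}
\ell_{v+\varepsilon}(P)-\ell_v(P)={}&\sum_jb^j\ell_v([D_j,P])+\sum_{i,j}b^{ij}\ell_v\big(\big[D_i,[D_j,P]\big]\big)\\
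&+\varepsilon\,\ell_v([D_0,P])+O(\varepsilon^{3/2}).
\end{aligned}
\end{equation}
By Kolmogorov's criterion, $\ell(P)$ has a continuous version on $[0,s]$, which we choose.

Let $\varepsilon$ tend to zero along the powers of $1/2$. Almost surely, the following hold for every rational $v\in[0,s)$, every bracket $P$, and every $f$ in the given finite family.
\begin{itemize}
\item The remainder in \eqref{eq:increment} is $o(\varepsilon)$, and $b^{ij}=o(\sqrt\varepsilon)$. This follows from the Borel--Cantelli lemma.
\item Every point of $\mathbb R^d$ is an accumulation point of $(b^i/\sqrt\varepsilon)_i$. Indeed, by scaling, a given ball is visited infinitely often with positive probability, hence almost surely by Blumenthal's law.
\end{itemize}
Fix such a path, for which \eqref{eq:derivative} and the equalities $\ell_s(P)=\pi_s(Pf)$ also hold. All these statements are linear in $f$, so they extend to $f=\sum_j\gamma_jf_j$ for every $\gamma$ at once.

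Suppose that $\ell(P)$ vanishes identically for this $f$. Dividing \eqref{eq:increment} by $\sqrt\varepsilon$, we get $\ell_v([D_j,P])=0$ for $1\leq j\leq d$, first for rational $v$ and then for all $v$ by continuity. The same argument applied to $[D_j,P]$ shows that $\ell([D_i,[D_j,P]])$ vanishes identically. Dividing \eqref{eq:increment} by $\varepsilon$ now shows that $\ell([D_0,P])$ does too.

If $\sum_j\gamma_j\mathcal D\pi_s(f_j)=0$, then $\ell(D_1),\ldots,\ell(D_d)$ vanish by \eqref{eq:derivative}. By induction, $\pi_s(Pf)=\ell_s(P)=0$ for every bracket $P$. The other assumption of the lemma gives the same for the identity. Since $\pi_s$ is carried by a single fibre over $\mathcal U$, the conclusion extends to all of $\mathfrak g$.

\subsection{Proof of Lemma \ref{lem:moments}}
\label{ssec:moments}

The $G$-invariance is clear. On a polynomial in $(x,v)$ which is homogeneous of degree $l$ in $v$, the generator of $(H,\dot H)$ acts as
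\[ v\cdot\partial_x+\tfrac12\Delta_v-\tfrac12l(l+n-2), \]
where $\Delta_v$ is the Euclidean Laplacian. It preserves the finite dimensional space of polynomials of degree at most $r$, on which the semigroup is therefore its exponential.

Let $P(x)$ be homogeneous of degree $r$. The operator $\Delta_v$ lowers the total degree, so
\[ \mathbb E_{x,v}[P(H_\tau)]=\sum_{l=0}^r\kappa_l(\tau)(v\cdot\partial_x)^lP(x)+\text{terms of total degree less than }r. \]
Here $\kappa_0=1$, and for $l\geq1$ we have $\kappa_l(0)=0$ and $\kappa_l'=\kappa_{l-1}-\frac12l(l+n-2)\kappa_l$. By induction, $\kappa_l(\tau)>0$ for $\tau>0$. The only term of degree $r$ in $v$ is $r!\,\kappa_r(\tau)P(v)$. Taking $P(x)=(\Tr x^3)^j$ and $v=\diag a+\rho\omega$, we see that $g_j(y,\cdot\,)$ is given by a polynomial in $\omega$ of degree $3j$, whose leading part is a positive multiple of $(\Tr\omega^3)^j$.

Suppose that a nontrivial linear combination of these polynomials vanishes on $\Sigma$, and let $j\geq1$ be the largest index involved. Restrict it to the real matrices whose only nonzero entries above the diagonal are $\omega_{12}=z_1$, $\omega_{23}=z_2$ and $\omega_{13}=z_3$. We obtain a polynomial in $z\in\mathbb R^3$ that vanishes on the sphere $2|z|^2=1$, so it is divisible by $2|z|^2-1$. Its leading part, a nonzero multiple of $(z_1z_2z_3)^j$, is then divisible by $z_1^2+z_2^2+z_3^2$, which is absurd.

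\end{document}
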